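\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dtr}{\delta_{\mathrm{tr}}}
\newcommand{\dpe}{\delta_{\mathrm{p}}}
\DeclareMathOperator{\dist}{dist}

\title{Stable gliders in planar networks of integrate-and-fire neurons with strong lateral inhibition}
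\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Simulated sheets of spiking neurons support gliders, compact patches of firing that travel without spreading or dying out. We prove that stable gliders exist in a homogeneous, isotropic continuum of integrate-and-fire neurons with a linear voltage-gated ion channel. The coupling is an inhibition-dominated difference of Gaussians with nearly equal peak heights, and the resting voltage is close to threshold. The result holds on an open set of parameters, which includes both leaky neurons and neurons with subthreshold oscillations. After any sufficiently small bounded change of initial data, the synaptically generated fields converge exponentially to those of a rotated and translated glider. Firing also remains localised and keeps travelling for all time under small persistent forcing, and in every sufficiently dense discrete network on the plane, although the heading may then drift. The proof uses an exactly solvable limit, in which the firing front is a semicircle and stability is decided by a quintic polynomial, together with a perturbation theory that allows the tips of the front to graze the threshold permanently.
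\end{abstract}

\section{Introduction}
The cortex is a sheet, and activity on a sheet can move in ways that have no counterpart on a line. One of these is as a \textit{glider}: a patch of firing of fixed size, which travels in a direction that the medium does not select. Gliders carry a position and a heading, and their collisions have been studied as a possible basis for neural computation~\cite{Gong}.

For rate-based neural fields, travelling spots in the plane have been analysed through the motion of the boundary of the active region~\cite{Lu,CSB,CSA}. For integrate-and-fire (IF) networks, wave theory is largely one-dimensional. Ermentrout~\cite{Erm}, Bressloff~\cite{Bre} and O\c{s}an et al.~\cite{Osan} constructed waves from their firing times. Avitabile, Davis and Wedgwood~\cite{ADW} gave a construction and a linear stability theory for multi-spike waves under lateral inhibition. Kerr, Ashwin and Wedgwood~\cite{KAW} extended these to neurons with subthreshold oscillations, and closed by reporting that simulations of their network in two dimensions produce gliders. Moving localised patterns appear in simulations of other planar spiking models too~\cite{Keane,Provata}. We know of no earlier proof that a planar IF network supports a glider, stable or otherwise.

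There are two obstacles. First, the firing front is an unknown curve with free ends, and isolated wave segments in excitable media typically grow or collapse unless feedback is applied~\cite{Mih}. Second, the neurons at the ends of the front reach threshold tangentially. In~\cite{KAW} such a graze terminates a branch of waves, but a glider grazes at all times. Near its tips, an arbitrarily small perturbation changes which neurons fire, so stability cannot be studied by linearising the firing times.

Here we overcome both obstacles for the planar version of the model in~\cite{KAW}, in a regime of strong lateral inhibition. When the two Gaussians of a Mexican hat have nearly equal heights, the centre of the hat is close to a paraboloid. For a paraboloid we find the gliders explicitly and show that the inhibition between their own tips can stabilise them. To handle grazing, we perturb the \emph{region swept by the front}, which has a first variation with a quadratic remainder. This gives nonlinear stability, and also control of discrete networks for infinite time. Two ingredients are borrowed in spirit: kernels of finite rank are a standard device for rate models on a ring~\cite{BenYishai,EFK}, and stability modulo rigid motions is familiar from spiral waves~\cite{SSW}.

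Sect.~\ref{sec:model} sets out the model. Sect.~\ref{sec:waves} defines gliders and states our two theorems. Sect.~\ref{sec:par} solves the limiting problem and describes its dependence on the parameters, and Sect.~\ref{sec:disc} discusses what remains open. The proofs of the theorems are completed in the appendices.

\section{The neuronal network model}
\label{sec:model}
As in~\cite{KAW}, a neuron at $z=(x,y)\in\R^2$ has a voltage $v$, an ion channel variable $u$ and a synaptic variable $s$, obeying
\begin{equation}
\dot v=I-v-u+s-J\sum_k\delta\big(t-t_k(z)\big),\qquad
\dot u=Rv-Du,\qquad
\dot s=-\beta s+\beta f_{\rm in},
\end{equation}
with $R\ge0$ and $D,\beta>0$. It fires whenever $v\ge v_{\rm th}$, and $v$ is then lowered by $J=v_{\rm th}-v_{\rm r}>0$. The resting voltage is $v_{\rm rest}=DI/(R+D)$, and we assume $\theta:=v_{\rm th}-v_{\rm rest}>0$. Subthreshold oscillations occur when $4R>(D-1)^2$.

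\subsection{Synaptic connectivity}
We treat two kinds of network together. In a \textit{discrete network of mesh $\Delta$}, the plane has a locally finite partition into measurable cells of diameter at most $\Delta$. Each cell holds one neuron, and $\iota z$ is the position of the neuron whose cell contains $z$. A square lattice is one example. In the \textit{continuum}, $\iota z=z$ and $\Delta=0$. The input is
\begin{equation}
f_{\rm in}(z,t)=\int_{\R^2}w(z-\iota z')\sum_k\delta\big(t-t_k(\iota z')\big)\,dz',
\end{equation}
with the neuron's own cell omitted in the discrete case. We call $w$ \textit{localised} if it is radial and smooth, and it and all its derivatives decay exponentially. Our main example is the difference of Gaussians
\begin{equation}
w_\varepsilon(z)=\frac{\alpha}{\varepsilon}\Big((1+\varepsilon)e^{-\varepsilon(1+b)|z|^2}-e^{-\varepsilon b|z|^2}\Big),\qquad \alpha,b,\varepsilon>0.
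\label{eq:dog}
\end{equation}
It is excitatory for $|z|^2<\varepsilon^{-1}\log(1+\varepsilon)$ and inhibitory further out. The parameter $b$ sets the ratio of the two widths, with $b=1/3$ giving the ratio $2$ used in~\cite{KAW}. As $\varepsilon\to0$,
\begin{equation}
w_\varepsilon\to w_0(z):=\alpha(1-|z|^2)\ \text{ in }C^\infty_{\rm loc},\qquad |\nabla^iw_\varepsilon(z)|\le C_i(1+|z|)^2,
\label{eq:wlim}
\end{equation}
and $\nabla^2w_\varepsilon$ is uniformly bounded.

\subsection{Model solutions}
Set
\[
\bA=\begin{pmatrix}-1&-1&1\\R&-D&0\\0&0&-\beta\end{pmatrix},\quad
\bb=\begin{pmatrix}0\\0\\\beta\end{pmatrix},\quad
g(t)=(e^{t\bA})_{11},\quad G(t)=(e^{t\bA}\bb)_1,
\]
and fix $\sigma_0>0$ with $\|e^{t\bA}\|\le Ce^{-\sigma_0t}$ for $t\ge0$. The functions $g$ and $G$ are the voltage responses to a unit voltage jump and to a unit synaptic input. From now on $s$ denotes a time.

The part of $(v,u,s)$ generated by synaptic input is a field $\bu=(V,U,S)$, defined at every point of the plane, which satisfies
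\begin{equation}
\bu(t)=\bu(t_0)+\int_{t_0}^t\bA\bu\,ds+\bb\,Q(t),\qquad
Q(t)=\int w(\cdot-\iota z')\,\#\{k:t_0<t_k(\iota z')\le t\}\,dz'.
\label{eq:field}
\end{equation}
By linearity, the voltage of the neuron at $z$ is
\begin{equation}
v(z,t)-v_{\rm rest}=V(z,t)+F(z,t)-\sum_{t_k(z)\le t}g_z\big(t-t_k(z)\big).
\label{eq:volt}
\end{equation}
Here $g_z=Jg+a_zw(0)G$, where $a_z\le\Delta^2$ is the area of the omitted cell. The term $F$ represents a perturbation. It is measurable, vanishes for $t<0$, and is continuous in $t\ge0$. Changing the state of every neuron at $t=0$ by at most $\delta$ gives $|F|\le C\delta e^{-\sigma_0t}$, and injecting currents of size at most $\delta$ gives $|F|\le C\delta$.

A \textit{solution} is a measurable family of firing times that obeys the threshold rule for \eqref{eq:volt}. We require that each neuron has finitely many spikes before any given time, and that the spike count in \eqref{eq:field} is integrable. Then $\bu$ is right-continuous in time and $V$ is continuous.

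\section{Existence and stability of gliders}
\label{sec:waves}
\subsection{Construction of gliders}
Let $\be=(1,0)$. A rigid motion $\cR$ of the plane acts on fields by $\cR\bu=\bu\circ\cR^{-1}$. For a given speed $c>0$, we write $T_t$ for translation by $ct\be$. A \textit{glider} is a profile $\bu_*=(P,U_*,S_*)$ with the following two properties.
\begin{itemize}
\item[(G1)] The set $\cD=\{P\ge\theta\}$ is compact with non-empty interior, and $\nabla^2P$ is negative definite on a convex neighbourhood of it. The \textit{front} $\Gamma=\{z\in\partial\cD:\partial_xP\le0\}$ generates the profile:
\begin{equation}
\bu_*(z)=c\int_0^\infty e^{s\bA}\bb\int_\Gamma w(z+cs\be-z')\,dy'\,ds.
\label{eq:profile}
\end{equation}
\item[(G2)] $P(z-cs\be)-Jg(s)<\theta$ for all $z\in\Gamma$ and $s\ge0$.
\end{itemize}
These conditions make $T_t\bu_*$ a solution of the continuum model with $F=0$. Neurons in a strip fire as the arc $T_t\Gamma$ passes them, (G2) prevents a second spike, and all other neurons are silent. Strict concavity gives $\nabla P\ne0$ on $\partial\cD$. The endpoints $z_\pm$ of $\Gamma$ satisfy $\partial_xP(z_\pm)=0$, so they are grazing points.

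\subsection{Wave perturbations and stability}
Let $X_j$ be the space of $C^2$ fields with finite norm
\[
\|\bq\|_j=\sup_z\,(1+|z|)^{-j}\max_{i\le2}|\nabla^i\bq(z)|.
\]
Rigid motions are isometries of $X_0$. Lemma~\ref{lem:area} in Appendix~\ref{app:A} shows that a perturbation $\bq=(q_1,q_2,q_3)$ of the profile changes the firing rate, tested against a function $\varphi$, at first order by
\begin{equation}
\langle\bq,\varphi\rangle=\int_\Gamma\frac{\varphi\,(\bA\bq)_1+c\,\partial_x(\varphi q_1)}{|\nabla P|}\,dl+c\sum_\pm\frac{\varphi\,q_1}{|\nabla P|}(z_\pm),
\label{eq:flux}
\end{equation}
where $dl$ is arc length. The last term counts the neurons gained or lost at the tips. With $(\cK\bq)(z)=\langle\bq,w(z-\cdot)\rangle$, the linearised equation is
\begin{equation}
\dot\bq=(\bA+\bb\,T_t\cK T_{-t})\bq.
\label{eq:lin}
\end{equation}
Its coefficient is a bounded operator, norm-continuous in $t$, on $X_4$ for $w_0$ and on both $X_0$ and $X_4$ for localised $w$. Let $\cE(t)$ be its solution operator from time $0$. The co-moving operators $\cS(t)=T_{-t}\cE(t)$ satisfy $\cS(t+s)=\cS(t)\cS(s)$. Symmetry supplies the invariant subspace
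\[
\cN=\operatorname{span}\{\partial_x\bu_*,\ \partial_y\bu_*,\ (x\partial_y-y\partial_x)\bu_*\}.
\]
The operator $\cS(t)$ fixes the first two vectors and adds $ct\,\partial_y\bu_*$ to the third. We call a glider \textit{linearly stable} if $\dist_{X_0}(\cS(t)\bq,\cN)\le Ce^{-\sigma_1t}\|\bq\|_0$ for all $\bq$ and $t\ge0$, with some $C,\sigma_1>0$.

\subsection{Main results}
\begin{theorem}
\label{thm:exist}
Fix $J,b>0$, and let $R,D,\beta$ satisfy
\begin{equation}
R(D-\beta)=0,\qquad \frac{\beta+R}{(1+\beta)^2}<\frac{16}{\pi^2},\qquad
g>0\ \text{ on }\ \Big[0,\frac8\pi\,\frac{1+\beta}{\beta+R}\Big].
\label{eq:hyp}
\end{equation}
There is a non-empty open interval of values of $\alpha$, and for each of them a $\theta_0>0$, such that the following holds for each $\theta\in(0,\theta_0)$. For all parameter values in a neighbourhood of $(R,D,\beta,J,b,\alpha,\theta)$ and all sufficiently small $\varepsilon>0$, the continuum network with kernel \eqref{eq:dog} has a linearly stable glider. As $\varepsilon\to0$ and the neighbourhood shrinks, its front converges to a semicircle, with radius and speed given by the larger solution of \eqref{eq:rc} below.
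\end{theorem}

Condition \eqref{eq:hyp} always holds when $R=0$. Because the conclusion covers a neighbourhood, it includes the values $D=1$, $\beta=6$ of~\cite{KAW} with small $R>0$, where the neurons oscillate. Sect.~\ref{sec:ion} gives examples with large $R$.

The second theorem applies to any localised kernel. It separates a transient perturbation of size $\dtr$ from a persistent one of size $\dpe$.

\begin{theorem}
\label{thm:stab}
Let $w$ be localised and let $\bu_*$ be a linearly stable glider. There are constants $\delta_*,L,C>0$ and $\sigma\in(0,\sigma_0]$ with the following property. Suppose that
\[
|F(z,t)|\le\dtr e^{-\sigma t}+\dpe,\qquad\Delta\le\dpe,\qquad0<\dtr+\dpe<\delta_*,
\]
and consider any solution whose field and firing times for $t<0$ are those of the glider. Put $\nu_n=\dtr e^{-\sigma nL}+\dpe$.
\begin{enumerate}
\item[(a)] There are rigid motions $\cR_0=\mathrm{id},\cR_1,\dots$, with $(\cR_nT_L)^{-1}\cR_{n+1}$ within $C\nu_n$ of the identity, such that
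\[
\|\bu(nL+t)-\cR_nT_t\bu_*\|_0\le C\nu_n\qquad(n\ge0,\ 0\le t\le L).
\]
Every spike at time $nL+t$ lies within distance $C$ of $\cR_nT_t\cD$.
\item[(b)] If $\dpe=0$, then no neuron fires twice, and there is a single rigid motion $\cR$, within $C\dtr$ of the identity, such that $\|\bu(t)-\cR T_t\bu_*\|_0\le C\dtr e^{-\sigma t}$ for $t\ge0$.
\end{enumerate}
Such a solution exists for all time and is unique in every discrete network. The same is true in the continuum if $\dpe=0$ and $F$ is $\delta_*$-Lipschitz in $z$.
\end{theorem}

For the parameters of Theorem~\ref{thm:exist}, every sufficiently dense discrete network therefore has an open set of initial states from which a bounded patch of firing travels for ever.

\section{Dependence of glider solutions on model parameters}
\label{sec:par}
Throughout this section $w=w_0$. Every input then lies in $\cP=\operatorname{span}\{1,x,y,|z|^2\}$, a space invariant under rigid motions. The Laplace transform of $G$ is
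\[
\hat G(\lambda)=\frac{\beta(\lambda+D)}{(\lambda+\beta)\big((\lambda+1)(\lambda+D)+R\big)}.
\]
Let $\tau$ and $\tau_2$ be the first and second moments of $G/\hat G(0)$. The mean lag is
\begin{equation}
\tau=\frac1\beta-\frac1D+\frac{1+D}{D+R}.
\label{eq:tau}
\end{equation}
When $\tau\ne0$ we set $h=1-\tau_2/(2\tau^2)$ and $\eta=\pi^2h/8$, so that $\hat G(0)/\hat G(\lambda)=1+\tau\lambda+h\tau^2\lambda^2+O(\lambda^3)$. If $R(D-\beta)=0$ there is no remainder, and
\[
\tau=\frac{1+\beta}{\beta+R},\qquad h=\frac{\beta+R}{(1+\beta)^2}.
\]
The last two conditions in \eqref{eq:hyp} thus say that $\eta<2$ and that $g>0$ on $[0,8\tau/\pi]$.

\subsection{Radius and speed}
\begin{proposition}
\label{prop:disc}
For any $R,D,\beta$, the profiles satisfying {\rm(G1)} for $w_0$ are, up to translation, exactly those with $P=\theta+m(r^2-|z|^2)$, where $r>0$, $\tau>0$ and
\begin{equation}
c=\frac{\pi r}{4\tau},\qquad m=\frac{\pi\alpha\hat G(0)}{2\tau}\,r^2,\qquad\theta=m\big(1-(2-\eta)r^2\big).
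\label{eq:rc}
\end{equation}
Condition {\rm(G2)} is equivalent to
\begin{equation}
\kappa\,g(\tau s)>s\,(8/\pi-s)\quad\text{for all }s\ge0,\qquad\text{where }\kappa=\frac{16J}{\pi^2mr^2}.
\label{eq:adm}
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:profile}, $P\in\cP$, so $\cD$ is a disc. Centre it at the origin and call its radius $r$. On the semicircle $\Gamma$, the measure $dy$ has mass $2r$ and mean position $(\pi r/4,0)$. Expanding the square in \eqref{eq:profile} gives
\begin{equation}
P(z)=2\alpha\hat G(0)rc\Big[1-r^2-|z|^2-2x\Big(c\tau-\frac{\pi r}4\Big)-c^2\tau_2+\frac\pi2rc\tau\Big].
\label{eq:Prc}
\end{equation}
This equals $\theta$ on $|z|=r$ precisely when \eqref{eq:rc} holds. For $z\in\Gamma$ we have $P(z-cs\be)-\theta=mcs(2x-cs)$, which is largest at $x=r$. Replacing $s$ by $\tau s$ gives \eqref{eq:adm}.
\end{proof}

For $\eta<2$, equation \eqref{eq:rc} has a narrow and a wide branch, which meet in a fold at $r^2=1/(4-2\eta)$. On the wide branch $r^2\to1/(2-\eta)$ as $\theta\to0$. The next lemma finds resets that are strong enough to silence a neuron while the disc passes over it, and weak enough that it does not fire on the rebound.

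\begin{lemma}
\label{lem:adm}
Under \eqref{eq:hyp}, the inequality in \eqref{eq:adm} holds for all $\kappa$ in a non-empty open interval of positive numbers.
\end{lemma}
\begin{proof}
Put $s_0=8/\pi$, $f(s)=s(s_0-s)$ and $\tilde g(s)=g(\tau s)$. Then $h\tilde g''+\tilde g'+\tilde g=0$ and $\tilde g'(0)<0$. At a first zero of $\tilde g'$ in $[0,s_0]$ we would have $\tilde g''<0$, which is impossible, so $\tilde g'<0$ on $[0,s_0]$.

Let $\kappa_0>0$ be the maximum of $f/\tilde g$ on $[0,s_0]$, attained at an interior point $s_1$, and put $\phi=\kappa_0\tilde g-f$. Then $\phi(s_1)=\phi'(s_1)=0$ and $\phi''(s_1)\ge0$. In particular $f'(s_1)<0$. We have
\[
h\phi''+\phi'+\phi=k:=2h-f'-f,
\]
where $k(s_1)\ge0$ and $k'=2-f'>0$ on $[s_1,\infty)$. Let $\Sigma$ solve $h\Sigma''+\Sigma'+\Sigma=1$ with zero initial data. The energy $h\Sigma'^2+(\Sigma-1)^2$ decreases strictly from $1$, so $\Sigma(s)>0$ for $s>0$. Hence
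\[
\phi(s)=k(s_1)\Sigma(s-s_1)+\int_{s_1}^s\Sigma(s-s')k'(s')\,ds'>0\qquad(s>s_1).
\]
As $\phi\to\infty$, it is bounded away from zero on $[s_0,\infty)$. Since $\tilde g$ is bounded, and positive on $[0,s_0]$, every $\kappa$ slightly larger than $\kappa_0$ works.
\end{proof}

\subsection{Stability of the wide branch}
\begin{proposition}
\label{prop:spec}
Assume \eqref{eq:hyp} and fix $\alpha>0$. For all sufficiently small $\theta>0$, the wide profile has $\dim\cN=3$, and there are $C,\sigma_1>0$ such that
\[
\dist_{X_4}(\cS(t)\bq,\cN)\le Ce^{-\sigma_1t}\|\bq\|_4\qquad(\bq\in X_4,\ t\ge0).
\]
\end{proposition}
\begin{proof}
We first find the spectrum of $\mathbf L=\bA+c\partial_x+\bb\cK$ on the twelve-dimensional invariant space $\cP^3$.

\emph{Reduction.} With $Y=S-U$, the field equations read
\[
V_t=-V+Y,\qquad Y_t=-\beta Y-RV+(D-\beta)U+\beta f_{\rm in},\qquad U_t=RV-DU.
\]
The functional \eqref{eq:flux} involves only the $V$ and $Y$ components. Since $R(D-\beta)=0$, the operator $\mathbf L$ is block triangular. The $U$ block has the single eigenvalue $-D$. Measuring time in units of $\tau$, the other block is the linearisation of
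\begin{equation}
hV_{tt}+V_t+V=\hat G(0)f_{\rm in}.
\label{eq:second}
\end{equation}

Write $V=\theta+E-m|\zeta|^2$, where $\zeta=z-Z(t)$ and $E=mr^2$, and let each point fire when the disc $|\zeta|\le r(t)$ reaches it. By Lemma~\ref{lem:area}, the first variation of this firing rule is \eqref{eq:flux}. At angle $\psi$ from $\dot Z$, the firing rate per unit length of the circle is $(|\dot Z|\cos\psi+\dot r)_+$. The right side of \eqref{eq:second} is therefore $\Phi_0(1-r^2-|\zeta|^2)+2\Phi_1\cdot\zeta$, where, with $\alpha_1=\alpha\hat G(0)/\tau$,
\[
\Phi_0=\alpha_1r\big(2|\dot Z|+\pi\dot r+O(\dot r^2)\big),\qquad
\Phi_1=\alpha_1r^2\Big(\frac\pi2|\dot Z|+2\dot r+O(\dot r^2)\Big)\frac{\dot Z}{|\dot Z|}.
\]
Matching powers of $\zeta$ gives the closed system
\begin{equation}
\begin{aligned}
h\ddot m+\dot m+m&=\Phi_0,\\
h(m\ddot Z+2\dot m\dot Z)+m\dot Z&=\Phi_1,\\
h\ddot E+\dot E+E+\theta-2hm|\dot Z|^2&=\Phi_0(1-r^2).
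\end{aligned}
\label{eq:ode}
\end{equation}
The heading $\dot Z/|\dot Z|$ is constant. Together with the position, it contributes a triple zero eigenvalue. The five variables $(m,\dot m,E,\dot E,|\dot Z|)$ form an autonomous system.

\emph{The characteristic polynomial.} At the steady state $|\dot Z|=\pi r/4$ and $r^{-2}=2-\eta+\vartheta$, where $\vartheta=\theta/(mr^2)$. Give $m$, $r$ and $|\dot Z|$ the relative perturbations $\mu e^{\lambda t}$, $\rho e^{\lambda t}$ and $\gamma e^{\lambda t}$. With $H=1+\lambda+h\lambda^2$, system \eqref{eq:ode} linearises to
\begin{align*}
H\mu&=\gamma+(1+2\lambda)\rho,\\
(1+2h\lambda)\mu+h\lambda\gamma&=(2+16\lambda/\pi^2)\rho,\\
2(1+H)\rho-\eta(\mu+2\gamma)&=(\vartheta-\eta)H\mu.
\end{align*}
Eliminating $\gamma$, the five eigenvalues are the roots of
\[
\chi(\lambda)=A_1\big(1+H+\eta(1+2\lambda)\big)-\tfrac12A_2\big(\eta(1+H)+\vartheta H\big),
\]
where $A_1=1+3h\lambda+h\lambda^2+h^2\lambda^3$ and $A_2=2+(16/\pi^2+h)\lambda+2h\lambda^2$. At $\vartheta=0$, using $16\eta/\pi^2=2h$, we find
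\begin{align*}
\chi={}&(2-\eta)+(1+\eta+4h+2h\eta)\lambda+h\big(5+\tfrac72\eta\big)\lambda^2\\
&+h\big(1+\eta+4h+\tfrac12h\eta\big)\lambda^3+h^2(2+\eta)\lambda^4+h^3\lambda^5.
\end{align*}
Thus $\chi(i\omega)=\chi_e(\xi)+i\omega\chi_o(\xi)$, where $\xi=h\omega^2$ and
\begin{align*}
\chi_e(\xi)&=(2-\eta)-\big(5+\tfrac72\eta\big)\xi+(2+\eta)\xi^2,\\
\chi_o(\xi)&=(1+\eta+4h+2h\eta)-\big(1+\eta+4h+\tfrac12h\eta\big)\xi+h\xi^2.
\end{align*}
By the Hermite--Biehler theorem~\cite[Ch.~XV]{Gant}, a quintic with positive coefficients has all its roots in $\operatorname{Re}\lambda<0$ if the zeros of $\chi_e$ and $\chi_o$ are positive and strictly interlace, with a zero of $\chi_e$ first. We evaluate:
\[
\begin{array}{c|cccc}
\xi&1&2&5/2&3\\\hline
\chi_e&-1-\frac72\eta&-4\eta&2-\frac72\eta&5-\frac52\eta\\[2pt]
\chi_o&h+\frac32h\eta&-1-\eta+h\eta&-\frac32(1+\eta)+\frac14h+\frac34h\eta&-2(1+\eta)+h+\frac12h\eta
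\end{array}
\]
Recall that $0<h<\eta<2$. Both polynomials are negative at $\xi_0$, where $\xi_0=2$ if $h\le1$ and $\xi_0=5/2$ if $h>1$. So $\chi_e$ has zeros in $(0,1)$ and $(\xi_0,3)$, and $\chi_o$ has zeros in $(1,\xi_0)$ and $(3,\infty)$. These interlace. The leading coefficient of $\chi$ does not involve $\vartheta$, so all roots remain stable for small $\theta$.

\emph{General perturbations.} The vectors spanning $\cN$ are independent, because $\partial_xP$ and $\partial_yP$ are independent, while rotation fixes $P$ but not $S_*-U_*=P-c\partial_xP$. Hence $\cN$ is the generalised kernel of $\mathbf L$, and all other eigenvalues have negative real part. For $\bq\in X_4$ we have $\cS(t)\bq=T_{-t}e^{t\bA}\bq+\mathbf p(t)$, where $\mathbf p\in\cP^3$ solves
\[
\dot{\mathbf p}=\mathbf L\mathbf p+\bb\,\cK T_{-t}e^{t\bA}\bq,\qquad\mathbf p(0)=0.
\]
The norm of $T_t$ on $X_4$ is at most $(1+c|t|)^4$, so $T_{-t}e^{t\bA}\bq$ decays exponentially. So does $\mathbf p$ modulo $\cN$.
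\end{proof}

\subsection{Glider solutions under variation of ion channel parameters}
\label{sec:ion}
The numerical continuation in~\cite{KAW} found that the ion channel accelerates one-dimensional waves. For $w_0$ there is an exact counterpart. The lag \eqref{eq:tau} decreases with $R$, so the speed per unit radius, $c/r=\pi/(4\tau)$, increases. If $\beta>D$, the lag vanishes at a finite $R$, and from that value on $w_0$ has no glider in our sense. For $D=1$ and $\beta=6$, the value is $R=7/5$.

Stability is compatible with pronounced oscillations. When $D=\beta$ and the neuron has eigenvalues $-p\pm i\omega$, we have
\[
g(t)=e^{-pt}\Big(\cos\omega t+\frac{p-1}{\omega}\sin\omega t\Big).
\]
For $p>1$, the last condition in \eqref{eq:hyp} becomes $8\tau\omega/\pi<\pi-\arctan\big(\omega/(p-1)\big)$. For $D=\beta=6$ and $R=10$, the two sides are $2.16$ and $2.48$ to two decimal places, and $h=16/49$. For $D=\beta=19$ and $R=600$, they are $1.87$ and $1.95$, with $h=619/400$ and $\omega>2p$. Theorem~\ref{thm:exist} applies in both cases.

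\section{Discussion}
\label{sec:disc}
We have shown that a sheet of identical IF neurons with isotropic coupling can carry a stable localised wave, with no noise, delay or external control. Lateral inhibition fixes the size of the wave. Its speed is set by geometry: the centre of the voltage disc trails the centroid of the firing by $c\tau$, and for a semicircular front that distance must be $\pi r/4$.

Theorem~\ref{thm:exist} is perturbative in the kernel and gives no numerical bound on $\varepsilon$. Its kernels have negative integral, so it does not cover the balanced Mexican hat used in~\cite{KAW}, and we do not claim that our gliders are those seen in the simulations reported there. Theorem~\ref{thm:stab} has no such restriction. For a balanced kernel, it reduces the problem to finding a front that satisfies (G1) and (G2) and verifying its linear stability.

Several questions remain. We have treated one spike per neuron, and multi-spike gliders may be the planar link to the bump attractors of~\cite{ADW}. On a lattice we bound the rate at which a glider turns, but do not determine whether it locks to a preferred heading. Collisions are also open, and would be the next step towards a theory of computation with these waves.

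\appendix
\section{Nonlinear stability and discrete networks}
\label{app:A}
Lemma~\ref{lem:area} expands the region swept by a perturbed front, and Lemma~\ref{lem:once} excludes additional spikes. Theorem~\ref{thm:stab} then follows by advancing over a long time interval, moving the frame to absorb the neutral modes, and repeating.

Let $P$ satisfy (G1) for a localised kernel or for $w_0$. At infinity $P$ tends to $0$ or to $-\infty$. We can therefore fix $\mu_0>0$ such that $\cU=\{P>\theta-2\mu_0\}$ is bounded and convex, with $\nabla^2P$ uniformly negative definite on it. Choose $x_0$ with $\cU\subset\{|z|<x_0-1\}$. For $L\ge8x_0/c$, set
\[
\cB=[-x_0,x_0+cL]\times[-x_0,x_0].
\]

\subsection{The region swept by the front}
\begin{lemma}
\label{lem:area}
Let $0\le t\le L$ and let $V(s)=T_sP+q_1(s)$ on $\cB\times[-L,t]$. Suppose that $q_1$ is absolutely continuous in time with $\partial_sq_1=(\bA\bq)_1$, and that $\|\bq(s)\|_{C^2(\cB)}\le d$ for $-L\le s<t$. Let $\Omega(0)\subset\Omega(t)\subset\cB$ be measurable sets such that, for $t'\in\{0,t\}$,
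\begin{equation}
\Big\{z\in\cB:\max_{[-L,t']}V(z,\cdot)>\theta+\nu\Big\}\subset\Omega(t')\subset\Big\{z\in\cB:\max_{[-L,t']}V(z,\cdot)\ge\theta-\nu\Big\}.
\label{eq:sandwich}
\end{equation}
If $d$ and $\nu$ are small, then, uniformly in $t$,
\[
\int_{\Omega(t)\setminus\Omega(0)}\varphi\,dz=\int_0^t\Big(c\int_\Gamma T_{-s}\varphi\,dy+\langle T_{-s}\bq(s),T_{-s}\varphi\rangle\Big)ds+O\big((d^2+\nu)\|\varphi\|_{C^1(\cB)}\big).
\]
\end{lemma}
\begin{proof}
Fix $t'$ and put $M(z)=\max_{s\le t'}P(z-cs\be)$, read as a supremum where necessary. Let $\hat x(y)$ be the zero of $\partial_xP(\cdot,y)$ in $\cU$. At points of $\cB$ with $M>\theta-\mu_0$, the maximiser is unique and equals
\[
s_*(z)=\min\{t',(x-\hat x(y))/c\}\ge-L.
\]
It is Lipschitz in $z$, and so is $\nabla M(z)=\nabla P(z-cs_*\be)$. The curve $M=\theta$ consists of $T_{t'}\Gamma$ and the two horizontal half-lines behind its tips. It is $C^{1,1}$, and $|\nabla M|$ is bounded below on it.

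Uniform concavity in $\cU$, and the gap $\mu_0$ outside $\cU$, give a constant $c_1>0$ with
\begin{equation}
P(z-cs\be)\le M(z)-c_1\min\{(s-s_*)^2,1\}\qquad(s\le t').
\label{eq:conc}
\end{equation}
The function $q_1$ is $O(d)$ and has Lipschitz constant $O(d)$ in $(z,s)$. Hence
\[
\max_{[-L,t']}V(z,\cdot)=M(z)+q_1(z,s_*(z))+O(d^2).
\]
At signed distance $\xi$ along the outward normal from a point $z_0$ of the curve, this equals
\[
\theta-|\nabla M(z_0)|\,\xi+q_1(z_0,s_*(z_0))+O(\xi^2+d^2).
\]
Away from a thin neighbourhood of the curve, $\Omega(t')$ agrees with $\{M\ge\theta\}$. Within that neighbourhood, \eqref{eq:sandwich} places it between the regions bounded by the normal graphs $\xi=q_1/|\nabla M|\pm C(d^2+\nu)$. Normal coordinates have Jacobian $1+O(\xi)$, and the curve meets $\partial\cB$ at right angles. Up to the stated error, therefore,
\begin{align*}
\int_{\Omega(t')}\varphi={}&\int_{\cB\cap\{M\ge\theta\}}\varphi+\int_\Gamma\frac{(\varphi q_1)(z+ct'\be,t')}{|\nabla P(z)|}\,dl\\
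&+c\sum_\pm\int_{s_\pm}^{t'}\frac{(\varphi q_1)(z_\pm+cs\be,s)}{|\nabla P(z_\pm)|}\,ds,
\end{align*}
where $s_\pm<0$ are the times at which the tips enter $\cB$. Subtract the case $t'=0$ from the case $t'=t$, and write the difference of the integrals over $\Gamma$ as the integral of their time derivative. This yields \eqref{eq:flux} and the lemma.
\end{proof}

Applying the lemma to $\cR T_s\bu_*$ with $\nu=0$, and differentiating at $\cR=\mathrm{id}$, shows that the symmetry modes solve \eqref{eq:lin}. This justifies the action of $\cS(t)$ on $\cN$ stated in Sect.~\ref{sec:waves}.

\subsection{Excluding additional spikes}
For the rest of this appendix, $w$ is localised and (G2) holds.

\begin{lemma}
\label{lem:once}
There are $\mu>0$ and $\Lambda\ge2x_0/c$ with the following property. Suppose that $\Delta\le\mu$, and that on each interval of length $2\Lambda$ in $(-\infty,t_1]$ there is a rigid motion $\cR$ with $|V+F-\cR T_tP|\le\mu$ at all neurons. Then, up to time $t_1$, the spikes of each neuron are more than $\Lambda$ apart, and a spike at a time $t$ in such an interval lies in $\cR T_t\cU$.
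\end{lemma}
\begin{proof}
The front is compact, $P$ is uniformly continuous, and $P$ and $g$ decay. So (G2) gives $\mu_1\in(0,\mu_0)$ such that
\begin{equation}
P(\zeta-cs\be)-Jg(s)\le\theta-4\mu_1\qquad(s\ge0,\ \dist(\zeta,\Gamma)\le\mu_1).
\label{eq:margin}
\end{equation}
For small enough $\mu\le\mu_1$, the conditions
\begin{equation}
P(\zeta)\ge\theta-2\mu,\qquad P(\zeta+\xi\be)\le\theta+2\mu\quad(0<\xi\le1)
\label{eq:near}
\end{equation}
imply $\dist(\zeta,\Gamma)\le\mu_1$. Indeed, any limit of such points as $\mu\to0$ has $P=\theta$ and $\partial_xP\le0$. Decrease $\mu$ so that also $|g_z-Jg|\le\mu_1$. Then choose $\Lambda\ge2x_0/c$ so large that any $\Lambda$-separated spikes, all at least $\Lambda/2$ old, contribute at most $\mu$ in absolute value to \eqref{eq:volt}.

We use induction along the spikes of one neuron. Suppose that its spikes up to and including time $t$ are more than $\Lambda$ apart. Choose $\cR$ valid on $[t-\Lambda/2,\min\{t+\Lambda,t_1\}]$, and write the neuron's position as $\cR T_t\zeta$. The neuron is below threshold on $[t-\Lambda/2,t)$ and fires at $t$, which gives \eqref{eq:near}. By \eqref{eq:margin}, its voltage stays at least $\mu_1$ below threshold until $\min\{t+\Lambda,t_1\}$. This closes the induction. The first inequality in \eqref{eq:near} holds in any frame valid at time $t$, and gives $\zeta\in\cU$.
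\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}
Fix $L\ge\max\{2\Lambda,8x_0/c\}$ such that $\dist_{X_0}(\cS(L)\bq,\cN)\le\frac14\|\bq\|_0$. Put
\[
\sigma=\min\{\sigma_0,L^{-1}\log2\},\qquad K_0=1+\sup_{0\le t\le L}\|\cE(t)\|,\qquad d_n=K\nu_n.
\]
Then $d_{n+1}\ge d_n/2$. We choose $K\ge1$ below, and then $\delta_*$ small in terms of $K$. Constants $C$ and $C_1$ are independent of both.

We construct the $\cR_n$ inductively, so that $(\cR_nT_L)^{-1}\cR_{n+1}$ is within $Cd_n$ of the identity and
\begin{equation}
\|\bu(nL)-\cR_n\bu_*\|_0\le d_n,\qquad
\|\bu(nL+t)-\cR_nT_t\bu_*\|_0\le K_0d_n\quad(0\le t\le L).
\label{eq:ind}
\end{equation}
For $n\le0$ take $\cR_n=T_{nL}$. The steps with $n<0$ carry no error. Step $0$ starts from $\bu(0^-)=\bu_*$, so that any spikes at time $0$ belong to it.

Assume that the earlier steps are complete and that the first inequality in \eqref{eq:ind} holds at step $n$. Use $\cR_n$ as the frame and $nL$ as the origin of time, and put $\bq(s)=\bu(s)-T_s\bu_*$. The preceding step gives $\|\bq\|_0\le Cd_n$ on $[-L,0)$. Let $t\in[0,L]$ be such that $\|\bq\|_0\le2K_0d_n$ on $[0,t)$.

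\emph{Which neurons fire.} Every interval of length $2\Lambda$ up to time $t$ is covered by two consecutive steps, so Lemma~\ref{lem:once} applies. The cells of all neurons that fire in $[0,t]$ lie in $\cB$. Each neuron fires at most once in $[-L,t]$, because it spends less than $\Lambda$ in $T_s\cU$.

We must also control older resets, since a glider that turns slowly may cross its own track. Let $j_0=\lfloor\dpe^{-1/2}\rfloor$, with $j_0=\infty$ if $\dpe=0$. Over the last $j_0$ steps the heading has changed by at most $CK(\dtr+\dpe^{1/2})$, which is small. A spike at a time $s\in[-j_0L,-L]$ therefore has
\[
x\le x_0-c|s|/2\le-3x_0,
\]
and does not belong to a cell meeting $\cB$. Still older spikes are $\Lambda$-separated, so on $[-L,t]$ they contribute at most $Ce^{-\sigma_0(j_0-1)L}\le\dpe$ to \eqref{eq:volt}.

Thus, for $z\in\cB$, the quantity $v(\iota z,s)-v_{\rm rest}$ is within $C\nu_n$ of $V(z,s)$ from time $-L$ until that neuron fires. The sets
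\[
\Omega(t')=\{z\in\cB:\iota z\text{ fires in }[-L,t']\}
\]
satisfy \eqref{eq:sandwich} with $\nu=C\nu_n$. So does the set $\Omega(0^-)$, which replaces the initial set in step $0$.

\emph{The field.} Apply Lemma~\ref{lem:area} with $\varphi=w(z-\cdot)$ and its derivatives up to order two. Moving the sources from $z'$ to $\iota z'$ costs $O(\Delta)$. Subtracting the equation for the glider from \eqref{eq:field}, we obtain in $X_0$
\[
\bq(t)=\bq(0)+\int_0^t(\bA+\bb\,T_s\cK T_{-s})\bq(s)\,ds+O(d_n^2+\nu_n).
\]
The same holds at all earlier times of the step, so Gronwall's inequality gives
\begin{equation}
\|\bq(t)-\cE(t)\bq(0)\|_0\le C_1(d_n^2+\nu_n).
\label{eq:step}
\end{equation}
Take $K=\max\{1,16C_1\}$ and $\delta_*$ so small that $C_1d_n\le1/16$. The right side of \eqref{eq:step} is then at most $d_n/8$, so $\|\bq(t)\|_0\le K_0d_n$. By right-continuity, this bound and \eqref{eq:step} extend to all of $[0,L]$.

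\emph{The next frame.} By the choice of $L$, there is $\bn\in\cN$ with $\|\bn\|_0\le K_0d_n$ and
\[
\|T_{-L}\bu(L)-\bu_*-\bn\|_0\le3d_n/8.
\]
The profile is smooth and decays exponentially with its derivatives. Hence $\bu_*+\bn=\cR'\bu_*+O(d_n^2)$ in $X_0$, for a rigid motion $\cR'$ within $Cd_n$ of the identity. Set $\cR_{n+1}=\cR_nT_L\cR'$. The new initial error is at most $3d_n/8+Cd_n^2\le d_n/2\le d_{n+1}$. This closes the induction and proves (a).

If $\dpe=0$, then $j_0=\infty$, so a neuron that fires has never fired before. The headings of the $\cR_n$ converge to a unit vector $\be_\infty$, with error $O(\nu_n)$. The points $\cR_n(0)-ncL\be_\infty$ then have increments $O(\nu_n)$, so they also converge with error $O(\nu_n)$. These two limits define $\cR$ and prove (b).

\emph{Existence and uniqueness.} The estimates above hold on any interval on which a solution is defined. In a discrete network they confine the firing in each step to finitely many neurons, each firing at most once. The event-by-event construction is therefore unique and continues for all time.

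Now consider the continuum, with $\dpe=0$ and $F$ $\delta_*$-Lipschitz in $z$. For any field satisfying (a), consider in each step the function
\[
\tilde M(z)=\sup_{-L\le s\le t}(V+F)(z,s)
\]
near the curve $M=\theta$ of Lemma~\ref{lem:area}. By \eqref{eq:conc}, nearly maximising times $s$ are close to $s_*(z)$, and at such times $\nabla(V+F)$ is close to $\nabla M$. So $\tilde M$ decreases along the outward normals at a rate bounded below, and for small $\nu$
\begin{equation}
\operatorname{area}\{z\in\cB:|\tilde M(z)-\theta|\le\nu\}\le C\nu.
\label{eq:thin}
\end{equation}
Take the solutions on square lattices with $\Delta\to0$ and the same $F$. By (a) and the Arzel\`a--Ascoli theorem, along a subsequence their frames converge and their fields $V$ converge locally uniformly. The limit inherits the uniform and Lipschitz bounds, which are all that Lemma~\ref{lem:once}, the exclusion of old spikes and \eqref{eq:thin} require. By \eqref{eq:thin}, the sets $\Omega(t)$ converge in measure to those produced by the threshold rule for the limiting $V$. Passing to the limit in \eqref{eq:field} gives a solution.

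If two solutions agree up to the start of a step, then \eqref{eq:thin} gives $\|Q(t)-\tilde Q(t)\|_\infty\le C\sup_{s\le t}\|V(s)-\tilde V(s)\|_\infty$. Since $G(0)=0$, we also have
\[
V(t)-\tilde V(t)=\int_0^tG'(t-s)\big(Q(s)-\tilde Q(s)\big)\,ds.
\]
Gronwall's inequality gives $V=\tilde V$, so the firing times agree. \qed

\section{Gliders for the Mexican hat}
\label{app:B}
We now prove Theorem~\ref{thm:exist}. On the wide branch of \eqref{eq:rc}, the number $\kappa$ in \eqref{eq:adm} tends to
\[
\frac{32J\tau(2-\eta)^2}{\pi^3\alpha\hat G(0)}
\]
as $\theta\to0$. Choose $\alpha$ so that this limit lies in the interval of Lemma~\ref{lem:adm}. For every small $\theta>0$, the kernel $w_0$ then has a glider to which Proposition~\ref{prop:spec} applies. Fix such a $\theta$, and let $r_0$, $c_0$, $m_0$ and $P_0$ belong to this glider.

Below, limits are taken as $\varepsilon\to0$ and the other parameters tend to their fixed values. In this limit $e^{t\bA}$ converges locally uniformly and obeys a uniform exponential bound. Lemma~\ref{lem:front} continues the front, Lemma~\ref{lem:far} excludes firing elsewhere, and Lemma~\ref{lem:lin} transfers stability. Together they give the theorem.

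\begin{lemma}
\label{lem:front}
Near the limit there are a speed $c\to c_0$ and a profile $\bu_*$ that satisfy {\rm(G1)}, with $\cD$ replaced by $\{P\ge\theta\}\cap\{|z|\le2r_0\}$. The profiles converge in $C^\infty_{\rm loc}$ to the parabolic profile, and each derivative is uniformly $O((1+|z|)^2)$.
\end{lemma}
\begin{proof}
Let $\mathcal Y$ be the space of even $C^1$ functions on the circle, and write $\be_\psi=(\cos\psi,\sin\psi)$. For $c$ near $c_0$, and $\varrho\in\mathcal Y$ near $r_0$ with $\int\varrho\cos\psi\,d\psi=0$, define
\begin{gather*}
P[\varrho,c](z)=c\int_0^\infty G(s)\int_0^{2\pi}w_\varepsilon\big(z+cs\be-\varrho(\psi)\be_\psi\big)\,\big((\varrho\sin\psi)'\big)_+\,d\psi\,ds,\\
\mathcal F(\varrho,c)(\psi)=P[\varrho,c]\big(\varrho(\psi)\be_\psi\big)-\theta.
\end{gather*}
Then $\mathcal F$ takes values in $\mathcal Y$.

The only non-smooth ingredient is the positive part. Suppose that $\varrho_1$ and $\varrho_2$ are within $\delta$ of $r_0$ in $C^1$. Outside a set of length $O(\delta)$ around $\psi=\pm\pi/2$, both functions $(\varrho_i\sin\psi)'$ have the sign of $\cos\psi$. The difference of their positive parts therefore equals
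\[
\mathbf 1_{\{\cos\psi>0\}}\big((\varrho_1-\varrho_2)\sin\psi\big)'
\]
up to an $L^1$ error of $O(\delta\|\varrho_1-\varrho_2\|_{C^1})$. Together with \eqref{eq:wlim}, this shows that the limiting map has a derivative $\mathcal L$ at $(r_0,c_0)$. It also shows that $\mathcal F-\mathcal L$ has an arbitrarily small Lipschitz constant on a small ball about that point, for all parameters near the limit.

For $w_0$ the function $P[\varrho,c]$ lies in $\cP$ and is even in $y$. Thus $\mathcal L(\tilde\varrho,\tilde c)$ is the sum of $-2m_0r_0\tilde\varrho$ and an element of $\operatorname{span}\{1,\cos\psi\}$. So $\mathcal L$ is Fredholm of index zero, and any element of its kernel has constant $\tilde\varrho$. For constant $\varrho$ we can use \eqref{eq:Prc}. Its $\cos\psi$ component forces $\tau\tilde c=\pi\tilde\varrho/4$. Its constant component then forces $\tilde\varrho=0$, because the derivative of $r^2(1-(2-\eta)r^2)$ is non-zero on the wide branch. Hence $\mathcal L$ is invertible.

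Since $\mathcal F(r_0,c_0)\to0$, the contraction mapping theorem gives zeros $(\varrho,c)\to(r_0,c_0)$. By \eqref{eq:wlim} and dominated convergence, $P=P[\varrho,c]$ converges to $P_0$ with the stated bounds. In $|z|\le2r_0$ it is strictly concave and crosses the level $\theta$ once on each ray, necessarily at $\varrho(\psi)\be_\psi$. The measure $((\varrho\sin\psi)')_+\,d\psi$ is then $dy$ on the front of this curve. Define the other two components by \eqref{eq:profile}; they converge in the same way.
\end{proof}

\begin{lemma}
\label{lem:far}
Near the limit, these profiles satisfy {\rm(G1)} and {\rm(G2)}.
\end{lemma}
\begin{proof}
Write $P(z)=\int w_\varepsilon(z+\xi)\,d\Pi(\xi)$. The signed measure $\Pi$ has total mass $\bar m\to2r_0c_0\hat G(0)>0$, and $\int e^{\sigma_2|\xi|}\,d|\Pi|\le C$ for some fixed $\sigma_2>0$. We estimate $P$ in three ranges.

If $|z|\le\varepsilon^{-1/2}$, then \eqref{eq:dog} gives $w_\varepsilon(z)\le\alpha-\frac12\alpha e^{-b}|z|^2$. The bound on $\nabla^2w_\varepsilon$ gives $|w_\varepsilon(z+\xi)-w_\varepsilon(z)|\le C(|z||\xi|+|\xi|^2)$. So $P\le C(1+|z|)-|z|^2/C$, which is negative for $|z|$ larger than a fixed $C_0$.

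If $\varepsilon^{-1/2}\le|z|\le\varepsilon^{-3/4}$, consider the factors $\exp(-2\varepsilon a\,z\cdot\xi-\varepsilon a|\xi|^2)$ with $a\in\{b,1+b\}$. They are bounded by $e^{\sigma_2|\xi|/2}$, and tend to $1$ uniformly in $z$ and locally uniformly in $\xi$. Hence
\[
P(z)=\frac{\alpha\bar m}{\varepsilon}e^{-\varepsilon b|z|^2}\big(e^{-\varepsilon|z|^2}-1+o(1)\big)<0.
\]

If $|z|\ge\varepsilon^{-3/4}$, splitting the integral at $|\xi|=|z|/2$ gives
\[
|P(z)|\le C\varepsilon^{-1}\big(e^{-\varepsilon b|z|^2/4}+e^{-\sigma_2|z|/2}\big)=o(1).
\]

Thus $P\le\theta/3$ on $|z|\ge C_0$ near the limit, while $P\to P_0$ uniformly on $|z|\le C_0$. This proves (G1). For $s$ beyond a fixed large value and $z\in\Gamma$, both $P(z-cs\be)$ and $J|g(s)|$ are at most $\theta/3$. For the remaining compact range of $s$, (G2) follows by convergence from the strict inequality for $P_0$.
\end{proof}

\begin{lemma}
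\label{lem:lin}
Near the limit, these gliders are linearly stable.
\end{lemma}
\begin{proof}
We work first in $X_4$. The norm of $T_t$ grows only polynomially, so Proposition~\ref{prop:spec} provides $t_0>0$ such that the parabolic glider satisfies
\begin{equation}
(1+2c_0t_0)^4\dist_{X_4}\big(\cE(t_0)\bq,T_{t_0}\cN\big)\le\tfrac14\|\bq\|_4.
\label{eq:t0}
\end{equation}

The fronts converge as $C^1$ arcs, since their tips are non-degenerate zeros of $\partial_xP$ on $\partial\cD$. The functional \eqref{eq:flux} uses only $\bq$ and $\nabla q_1$, which are locally equicontinuous on the unit ball of $X_4$. With \eqref{eq:wlim}, this shows that $T_t\cK T_{-t}$ converges in operator norm, uniformly on $[0,t_0]$. Hence so does $\cE(t_0)$. The three vectors spanning $T_{t_0}\cN$ converge in $C^2_{\rm loc}$ with a uniform cubic bound, so they converge in $X_4$, and their limits are independent.

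It follows that \eqref{eq:t0} holds near the limit with $\frac12$ in place of $\frac14$. Applying $T_{-t_0}$ and using the invariance of $\cN$ gives
\[
\dist_{X_4}(\cS(t_0)\bq,\cN)\le\tfrac12\dist_{X_4}(\bq,\cN).
\]

Now fix such parameters, with $\varepsilon>0$, and let $\|\bq\|_0\le1$. On $\cN$ the operator $\cS(t)$ is invertible, and it and its inverse have norm $O(1+t)$. We can therefore choose $\bn_j\in\cN$, with $\bn_0=0$, such that $\|\cS(jt_0)(\bq-\bn_j)\|_4\le2^{-j}$. Comparing consecutive terms gives $\|\bn_{j+1}-\bn_j\|_4\le C(1+j)2^{-j}$. So $\bn_j$ converges to some $\bn$ with $\|\bn\|_0\le C$, and $\mathbf k(t)=\cS(t)(\bq-\bn)$ satisfies
\[
\|\mathbf k(jt_0)\|_4\le C(1+j)^22^{-j}.
\]
Thus $\mathbf k$ decays exponentially in $X_4$, uniformly in $\bq$. Finally,
\[
\mathbf k(t)=T_{-t}e^{t\bA}\mathbf k(0)+\int_0^tT_{s-t}\,e^{(t-s)\bA}\,\bb\,\cK\mathbf k(s)\,ds.
\]
Because $w_\varepsilon$ is localised and $\Gamma$ is compact, $\|\cK\mathbf k\|_0\le C\|\mathbf k\|_4$. Translations are isometries of $X_0$, so $\mathbf k$ also decays exponentially in $X_0$. Since $\cS(t)\bq-\mathbf k(t)\in\cN$, the glider is linearly stable.
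\end{proof}

\end{document}
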